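\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\Prune}{\operatorname{Prune}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\ba}{\mathbf a}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fd}{\mathfrak d}

\title{Pruning the Singular Vectors of Weight Matrices:\\ A Universal Shrinkage-plus-Noise Law for the Spectrum}
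\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Matrix Theory (RMT) has led to methods that prune deep neural networks (DNNs) without using data. One of them, due to Berlyand, Bourdais, Owhadi and Shmalo, sets to zero the small entries of all the singular vectors of a weight matrix and then reassembles the matrix. We determine what one application of this step does to the singular value distribution of an $N\times M$ layer, as $N\to\infty$ with $M/N\to c\in(0,1]$. Let $W=R+S$, where $\sqrt N R$ has i.i.d.\ entries with a fixed centered law of variance one, and $S$ has rank $o(N)$ or Frobenius norm $o(\sqrt N)$. The entries may be discrete, and $S$ may depend on $R$ in any way. We prove that pruning has the same asymptotic effect on the spectrum as shrinking each singular vector by an explicit factor and adding independent Gaussian noise to it. For a constant threshold, the limit is an explicit free convolution of the Marchenko--Pastur law. Its effective rank is reduced, but always by a factor smaller than two. We also prove a version with locally determined coefficients for smooth matrix distributions with bounded second moment and Fisher information per rescaled entry. This version covers trained matrices of full rank with a small amount of added Gaussian noise. The proofs use entropy to control all the entries of all the singular vectors at once.
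\end{abstract}

\tableofcontents

\section{Introduction}

The weight matrices of a DNN are random at initialization, and much of this randomness is still visible after training. In many layers most singular values follow the Marchenko--Pastur (MP) distribution \cite{MP,MM}, and the entries of most singular vectors look Gaussian \cite{TSR}. These observations have been turned into pruning methods, the first of which discard small singular values \cite{STR,BSSZ}.

Berlyand, Bourdais, Owhadi and Shmalo \cite{BBOS} found that discarding singular values damages Vision Transformers. They introduced a different operation, \emph{singular vector pruning}: in the decomposition $W=U\Sigma V^T$, the small entries of $U$ and $V$ are set to zero. They report that this step appears to protect the network and to bring its layers closer to low rank. Their theorems, and those of the sequel \cite{BBOS2}, give conditions under which removing a component of $W$ is harmless. They do not identify the matrix that singular vector pruning produces.

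Two lines of work in RMT come closest to this question. The first concerns \emph{Gaussian equivalence}, the principle that an entrywise nonlinearity acts on a spectrum like a linear map plus independent noise. This is known for kernel and random feature matrices \cite{CS,PW}, and there are related results for spiked matrices \cite{Fel}. Speicher and Wendel \cite{SW} proved it for polynomial functions of symmetric orthogonally invariant matrices. In these works the function is applied to a matrix that is built explicitly from independent variables or is rotation invariant. The singular vector matrices of a non-Gaussian or trained layer are neither.

The second line is \emph{eigenvector universality}. Finitely many entries of eigenvectors of a Wigner matrix are asymptotically Gaussian \cite{KY,BY}. Tao and Vu \cite{TV} treat a small power of $N$ entries under moment matching. For smooth entry laws, Benigni and Lopatto \cite{BL} treat $p$ eigenvectors and $r$ coordinates with $pr^2\le N^{1/2-\varepsilon}$, and Osman \cite{Os} obtains limit laws for the largest entries. These results do not determine the spectrum of the pruned matrix, which depends on order $N^2$ entries jointly. Nor can one simply replace $U$ and $V$ by Haar matrices. If $W$ is a matrix of signs, then so is $U\Sigma V^T$, whereas Haar factors would give asymptotically Gaussian entries.

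The goal of this work is to prove Gaussian equivalence for entire matrices of singular vectors, in the limit $N\to\infty$, $M/N\to c\in(0,1]$. Theorem~\ref{thm:main} treats an i.i.d.\ matrix plus a learned part with only $o(N)$ non-negligible singular values. It needs only a finite variance, and no independence between the two parts. Theorem~\ref{thm:general} also treats layers that are far from the MP law, under bounds on the second moment and the Fisher information. Both results describe the singular value distribution after one application of the step. They make no claim about outliers, operator norms or test accuracy.

Several ingredients of the proof come from earlier work. Invariance under rotations that mix nearby eigenvectors is a postulate in the physics of thermalization \cite{Deu,FK}; we prove a form of it. Passing through a matrix with a Gaussian component and using a logarithmic Sobolev inequality follows the strategy of \cite{ESY} for eigenvalues. Entropy was used for approximate eigenvectors of random regular graphs in \cite{BSz}. Our treatment of discrete entries rests on the efficiency of sparse inputs on a Gaussian channel \cite{Ver,JB}. The final comparison is a Lindeberg replacement, as in \cite{Cha}.

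Section~\ref{sec:prelim} defines the pruning step. Section~\ref{sec:main} gives the result for MP layers. Section~\ref{sec:general} gives the general result and the key lemmas. The proofs are in the appendices.

\section{Randomness and pruning in a weight layer}\label{sec:prelim}

\subsection{The MP distribution}

Throughout, matrices are real, $M=M_N\le N$, and $M/N\to c\in(0,1]$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, $|\cdot|$ for the Euclidean norm, and $g$ for a standard normal variable.

Let $R$ be $N\times M$, and let the entries of $\sqrt NR$ be i.i.d.\ with a fixed centered law of variance one. The empirical eigenvalue distribution of $R^TR$ converges to the law $\mathrm{MP}_c$, which has mean $1$ and variance $c$ \cite{MP,BS}. Equivalently, the singular value distribution of $R$ converges to the law with density
\[
\rho(\sigma)=\frac{\sqrt{(\lambda_+-\sigma^2)(\sigma^2-\lambda_-)}}{\pi c\,\sigma},\qquad \sqrt{\lambda_-}<\sigma<\sqrt{\lambda_+},\qquad \lambda_\pm=(1\pm\sqrt c)^2 .
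\]
We will use two properties: $\rho$ is bounded, and $1/\rho$ is integrable over the support.

\subsection{Singular vector pruning}

Let $W=U\Sigma V^T$ be a singular value decomposition (SVD), with $U\in\R^{N\times M}$, $V\in\R^{M\times M}$, columns $u_\alpha,v_\alpha$, and $\sigma_1\ge\dots\ge\sigma_M$. Any measurable choice is allowed when singular values coincide.

Put $\Prune(x,\theta)=x\one_{|x|>\theta}$. Fix continuous thresholds $\theta_1,\theta_2:[0,\infty)\to[0,\infty)$ and odd Lipschitz functions $\chi_1,\chi_2$, all independent of $N$. Set $f_k(\sigma,x)=\chi_k(\Prune(x,\theta_k(\sigma)))$. The pruned layer is
\begin{equation}\label{eq:pruned}
\widehat W=\widehat U\Sigma\widehat V^T,\qquad
\widehat U_{i\alpha}=\frac{f_1(\sigma_\alpha,\sqrt N\,U_{i\alpha})}{\sqrt N},\qquad
\widehat V_{j\alpha}=\frac{f_2(\sigma_\alpha,\sqrt M\,V_{j\alpha})}{\sqrt M}.
\end{equation}
The rule of \cite{BBOS} has this form with $\chi_k(x)=x$, once thresholds are measured in units of a typical entry. Taking $\theta_k=0$ gives any odd Lipschitz nonlinearity, such as soft thresholding.

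We compare matrices through the statistics
\begin{equation}\label{eq:stat}
\cS(A)=\frac1M\sum_{\alpha=1}^M\varphi\Big(\sigma_\alpha\big(T_1(A-Uh(\Sigma)V^T)T_2\big)\Big).
\end{equation}
Here $\varphi$ and $h$ are fixed continuous functions on $[0,\infty)$, and $\varphi$ vanishes at infinity. The square matrices $T_1,T_2$ are deterministic, with norms bounded uniformly in $N$. With $T_k=I$, the choice $h=0$ tests the spectrum of $A$, and $h(\sigma)=\sigma$ tests that of the error $A-W$. The matrix $T_2$ can weight the error by an input covariance.

\section{Main theoretical results}\label{sec:main}

\subsection{Assumptions for the main theorem}

\begin{assumption}\label{as:iid}
\textbf{A random matrix plus a learned part.} We have $W=R+S$, where the entries of $\sqrt NR$ are i.i.d.\ with a fixed law $\nu$ of mean zero and variance one, and
\[
\frac1N\sum_{\alpha}\min\{\sigma_\alpha(S),1\}\longrightarrow0\quad\text{in probability.}
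\]
The joint law of $R$ and $S$ is otherwise arbitrary.
\end{assumption}

The condition on $S$ holds if $\rank S=o(N)$ or $\|S\|_F=o(\sqrt N)$. It therefore covers any training procedure, on any data, that moves the layer by $o(\sqrt N)$ from its initialization. Allowing dependence matters here, because gradients are functions of $R$. The law $\nu$ may have atoms, as it does when small coefficients have already been pruned.

\subsection{A theorem on the spectrum of the pruned layer}

For $k=1,2$ define
\[
a_k(\sigma)=\E[g\,f_k(\sigma,g)],\qquad b_k(\sigma)=\big(\E f_k(\sigma,g)^2-a_k(\sigma)^2\big)^{1/2}.
\]
Let $G_1\in\R^{N\times M}$ and $G_2\in\R^{M\times M}$ have i.i.d.\ entries with laws $\mathcal N(0,1/N)$ and $\mathcal N(0,1/M)$, independent of each other and of $W$. Put
\begin{equation}\label{eq:model}
W^G=\big(Ua_1(\Sigma)+G_1b_1(\Sigma)\big)\,\Sigma\,\big(Va_2(\Sigma)+G_2b_2(\Sigma)\big)^T .
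\end{equation}

\begin{thm}\label{thm:main}
Suppose Assumption~\ref{as:iid} holds. Then, for every statistic \eqref{eq:stat},
\[
\lim_{N\to\infty}\E\,\big|\cS(\widehat W)-\cS(W^G)\big|=0 .
\]
\end{thm}

\noindent The proof is in Appendix~\ref{app:main}.

The conditional mean of $W^G$ is $U\,a_1(\Sigma)a_2(\Sigma)\Sigma\,V^T$. As far as the spectrum is concerned, singular vector pruning thus does two things. It shrinks each singular value by the factor $a_1a_2$, and it injects new noise. When the threshold is largest for the smallest singular values, as in \cite{BBOS}, the first effect is a gradual form of singular value pruning. The noise terms on the left and on the right are independent, although $u_\alpha$ and $v_\alpha$ are tied by $Wv_\alpha=\sigma_\alpha u_\alpha$.

\subsection{How much pruning lowers the rank}

Take $\chi_k(x)=x$ and a constant threshold $\theta_1=\theta_2=\theta>0$. Then $a_k=a:=\E[g^2\one_{|g|>\theta}]\in(0,1)$ and $b_k^2=a-a^2$.

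Let $\pi_y$ be the limiting eigenvalue distribution of $Z^TZ$, where $Z=\sqrt a\,E+\sqrt{1-a}\,G$. Here $E$ is any $n\times M$ matrix with orthonormal columns, $G$ has i.i.d.\ $\mathcal N(0,1/n)$ entries, and $M/n\to y$. We write $\boxtimes$ for free multiplicative convolution.

\begin{cor}\label{cor:constant}
Under Assumption~\ref{as:iid} and for a constant threshold as above, the following hold, with weak convergence in probability.
\begin{enumerate}
\item The eigenvalue distribution of $a^{-2}\widehat W^T\widehat W$ converges to $\pi_c\boxtimes\mathrm{MP}_c\boxtimes\pi_1$.
\item This law has no atom at zero. Its mean is $1$ and its second moment is $(1+c)(2-a^2)$.
\item The singular value distribution of $\widehat W-W$ converges to a law with second moment $1-a^2$.
\end{enumerate}
\end{cor}

Define the effective rank of a limiting eigenvalue distribution as its squared mean divided by its second moment. It equals $1/(1+c)$ before pruning, and pruning divides it by exactly $2-a^2$. This confirms the observation of \cite{BBOS} for MP layers and also bounds its size. The factor is below two at every threshold, and the actual rank remains $M-o(M)$. For example, if $\theta$ is the median of $|g|$, then $a\approx0.93$, the factor is about $1.14$, and the error law has second moment about $0.14$.

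\section{Generalized main theoretical results}\label{sec:general}

\subsection{Assumptions for the generalized theorem}

Many trained layers do not fit the MP law. The next assumption requires neither independent entries nor a low-rank learned part.

\begin{assumption}\label{as:fisher}
\textbf{Bounded Fisher information.} The matrix $W$ has a positive $C^1$ density $p$ on $\R^{N\times M}$. For a constant $J$ independent of $N$,
\[
\E\|W\|_F^2\le JN,\qquad \E\|\nabla\log p(W)\|_F^2\le JN^3 .
\]
\end{assumption}

\begin{remark}
Let $W_0$ be any matrix with $\E\|W_0\|_F^2=O(N)$, and let $G$ be independent of it with i.i.d.\ $\mathcal N(0,1/N)$ entries. Then $W=W_0+\sqrt t\,G$ satisfies Assumption~\ref{as:fisher} for every fixed $t>0$, since its Fisher information is at most $N^2M/t$. This is the signal-plus-noise model of \cite{BBOS} with the low-rank condition removed.
\end{remark}

\subsection{A theorem for layers with general spectrum}

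Singular vectors may now favor some coordinates, so the coefficients must be computed locally. Write
\[
X=\begin{pmatrix}U\\V\end{pmatrix},\qquad x_\alpha=\begin{pmatrix}u_\alpha\\v_\alpha\end{pmatrix},\qquad D=\begin{pmatrix}\sqrt N I_N&0\\0&\sqrt M I_M\end{pmatrix}.
\]
For $y=(y';y'')\in\R^N\times\R^M$ put $[y]=y'y''^T$. Let $F_\alpha$ apply $f_1(\sigma_\alpha,\cdot)$ to the first $N$ coordinates of a vector and $f_2(\sigma_\alpha,\cdot)$ to the others. Then $\widehat W=\sum_\alpha\sigma_\alpha[D^{-1}F_\alpha(Dx_\alpha)]$.

For $m$ a power of two, let $\cI_m$ be the partition of $\{1,\dots,M\}$ into the blocks $\{\alpha:(j-1)/m<\alpha/M\le j/m\}$. The \emph{local covariance} of a block $I$ is
\[
K_I=\frac1{|I|}DX_IX_I^TD,
\]
where $X_I$ consists of the columns indexed by $I$.

Given an odd coordinatewise map $F$ and $\zeta\sim\mathcal N(0,K)$, let $\ba_F(K)$ be the diagonal matrix with entries $\E[\zeta_iF(\zeta)_i]/K_{ii}$. Its value where $K_{ii}=0$ is immaterial. Let $\cC_F(K)$ be the covariance of $F(\zeta)-\ba_F(K)\zeta$. Define
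\[
W_m^G=\sum_{I\in\cI_m}\sum_{\alpha\in I}\sigma_\alpha\big[\ba_{F_\alpha}(K_I)x_\alpha+\gamma_\alpha\big],\qquad
\gamma_\alpha\sim\mathcal N\big(0,D^{-1}\cC_{F_\alpha}(K_I)D^{-1}\big),
\]
with the $\gamma_\alpha$ independent given $X$ and $\Sigma$. Replacing every $K_I$ by the identity gives \eqref{eq:model}.

\begin{thm}\label{thm:general}
Suppose Assumption~\ref{as:iid} or Assumption~\ref{as:fisher} holds. Then, for every statistic \eqref{eq:stat},
\[
\lim_{m\to\infty}\limsup_{N\to\infty}\E\,\big|\cS(\widehat W)-\cS(W_m^G)\big|=0 .
\]
\end{thm}

\noindent The proof is in Appendix~\ref{app:main}.

For pure pruning at threshold $\theta$, coordinate $i$ is multiplied by $\E[g^2\one_{(K_I)_{ii}g^2>\theta^2}]$. This factor increases with $(K_I)_{ii}$. The step therefore spares the coordinates on which neighboring singular vectors concentrate, and damps the others.

\subsection{Key lemmas: rotating neighboring singular vectors}

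Call $X=(U;V)$ a \emph{frame} if $U^TU=V^TV=I_M$. We multiply the pairs $(u_\alpha,v_\alpha)$ of every SVD by independent uniform signs. This changes neither $\widehat W$ nor the laws of the Gaussian models.

Let $\cG_m=\prod_{I\in\cI_m}SO(|I|)$, viewed as block diagonal matrices, and let $B$ be Haar distributed on $\cG_m$. For a function $\Phi$ on frames put $\Phi_m(X)=\E_B\Phi(XB)$. The first lemma says that a Lipschitz statistic does not notice a random rotation of neighboring singular vectors.

\begin{lem}\label{lem:rotation}
Suppose Assumption~\ref{as:iid} or~\ref{as:fisher} holds, and let $X$ be the frame of $W$. Let $e_N(m)$ be the supremum of $\E|\Phi(X)-\Phi_m(X)|$ over all deterministic real functions $\Phi$ that are $N^{-1/2}$-Lipschitz in the Frobenius norm. Then $\lim_{m\to\infty}\limsup_{N\to\infty}e_N(m)=0$.
\end{lem}

For discrete entries there is no density to differentiate. We show that nearly the same singular subspaces also belong to a matrix with a Gaussian component. For matrices $A,A'$ with frames $X,X'$, put
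\[
d_m(A,A')^2=\frac1N\sum_{I\in\cI_m}\|X_IX_I^T-X_I'X_I'^T\|_F^2 .
\]

\begin{lem}\label{lem:gaussian}
Suppose Assumption~\ref{as:iid} holds, and let $\varepsilon>0$, $\Lambda\ge1$. There are $t\in(0,1)$ and, on an extension of the probability space, matrices $R'=R_0+\sqrt t\,G'$ such that
\[
\limsup_{N\to\infty}\E\,d_m(W,R')^2\le\varepsilon\qquad\text{for all }m\le\Lambda/t .
\]
Here $\sqrt NR_0$ has i.i.d.\ entries with a fixed bounded centered law of variance $1-t$, and $G'$ is independent of $R_0$ with i.i.d.\ $\mathcal N(0,1/N)$ entries.
\end{lem}

The important point is that $\Lambda$ is arbitrary. Simply adding Gaussian noise of relative variance $t$ would mix about $tN$ singular vectors, which is too many for the proof of Lemma~\ref{lem:rotation}.

The last lemma computes the effect of pruning after a rotation. For fixed $z\notin\R$ let
\[
H(A)=\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad \fm(A)=\frac1N\tr\big(H(T_1AT_2)-z\big)^{-1}.
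\]

\begin{lem}\label{lem:lindeberg}
Fix $m$. For each block fix, independently of $N$, numbers $s_I,h_I$ and two odd $C^1$ functions with bounded derivatives. Let $F_I$ apply them to the first $N$ and the last $M$ coordinates. For a frame $X$ put
\begin{align*}
A(X)&=\sum_I\sum_{\alpha\in I}\Big(s_I[D^{-1}F_I(Dx_\alpha)]-h_I[x_\alpha]\Big),\\
A^G(X)&=\sum_I\sum_{\alpha\in I}\Big(s_I[\ba_{F_I}(K_I)x_\alpha+\gamma_\alpha]-h_I[x_\alpha]\Big),
\end{align*}
with independent $\gamma_\alpha\sim\mathcal N(0,D^{-1}\cC_{F_I}(K_I)D^{-1})$. Then, as $N\to\infty$,
\[
\sup_X\big|\E\,\fm(A(XB))-\E\,\fm(A^G(X))\big|\longrightarrow0 .
\]
\end{lem}

\noindent These three lemmas are proved in Appendices~\ref{app:rotation}, \ref{app:gaussian} and~\ref{app:lindeberg}, respectively.

\appendix

\section{Some known results and a distance between matrices}

The symbol $o(1)$ refers to $N\to\infty$ with all other parameters fixed. For random quantities it means convergence in probability. Until the end of Appendix~\ref{app:rotation}, the positive constants $C,c_0$ depend only on $c$ and, under Assumption~\ref{as:fisher}, on $J$.

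\subsection{Known results}

In (K1) and (K2), $\sqrt NA$ has i.i.d.\ entries with a fixed centered sub-Gaussian law of variance one.

\medskip\noindent\textbf{(K1) Extreme singular values} \cite{BS,Vsh}. The extreme singular values of $A$ converge in probability to $1\pm\sqrt c$. Each moment of $\|A\|$ is bounded in $N$.

\medskip\noindent\textbf{(K2) Entrywise MP law.} For fixed $z\notin\R$, the resolvent $(H(A)-z)^{-1}$ is within $o(1)$, uniformly over its entries, of a deterministic diagonal matrix that is constant on each of the two diagonal blocks. This is the global-scale case of the local MP law (see \cite{KY2}), and follows from the Schur complement formula and the Hanson--Wright inequality. Apply it to the spectral measures of the vectors $e_i$ and $e_i\pm e_l$. Since $\rho$ has no atoms, the local covariances of $A$ satisfy
\[
\max_{I\in\cI_m}\max_{i,l}|(K_I)_{il}-\delta_{il}|=o(1)\qquad\text{for fixed }m .
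\]

\noindent\textbf{(K3) Mixed moments.} Let $A^1,\dots,A^q$ be $N\times M$ matrices such that the vectors $\sqrt N(A^1_{ij},\dots,A^q_{ij})$ are i.i.d.\ with a fixed centered sub-Gaussian law. Then $N^{-1}\tr$ of any square product of these matrices and their transposes converges in probability. The limit depends only on $c$ and the covariance of that law. Indeed, in the moment method \cite[Section 2.1]{AGZ}, \cite[Chapter 3]{BS}, only walks that use each of their positions $(i,j)$ exactly twice contribute.

The statement extends to products containing the projections $U_IU_I^T$, $V_IV_I^T$ of a nonzero $A^1$, and containing $e^{isH(\cdot)}$ of a polynomial in all these matrices. Such factors are approximated within $\varepsilon\sqrt N$ in Frobenius norm by polynomials of bounded operator norm. All these limits may therefore be computed with jointly Gaussian entries.

\medskip\noindent\textbf{(K4) Rotations} \cite[Chapter 5]{Mec}. Haar measure on $SO(n)$, $n\ge3$, satisfies a logarithmic Sobolev inequality with constant $C/n$ in the Frobenius metric. By tensorization, for fixed $m$ and large $N$, any product of factors of $\cG_m$ satisfies
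\[
\E[q\log q]-\E q\log\E q\le\frac{Cm}{N}\,\E\frac{|\nabla q|^2}{q}
\]
for positive $C^1$ functions $q$. Hence a $CN^{-1/2}$-Lipschitz function deviates from its mean by more than $\varepsilon$ with probability at most $2\exp(-c_0\varepsilon^2N^2/m)$.

\medskip\noindent\textbf{(K5) Gaussian and entropy inequalities.} For a standard Gaussian vector $Z$, the Poincar\'e inequality states that $\operatorname{Var}q(Z)\le\E|\nabla q(Z)|^2$. Talagrand's inequality \cite{Tal} states that a law $P$ can be coupled to $\mathcal N(0,vI)$ with mean squared distance at most $2v\KL(P\,\|\,\mathcal N(0,vI))$. Finally, for two laws $P,\bar P$ and an event $\mathcal E$,
\begin{equation}\label{eq:entropy}
P(\mathcal E)\le\frac{\KL(P\,\|\,\bar P)+\log2}{\log(1/\bar P(\mathcal E))}.
\end{equation}

\subsection{A distance that controls singular subspaces}

For $\eta>0$ define the bounded pseudometric $\fd_\eta$ by
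\[
\fd_\eta(A,A')^2=\frac\eta N\int_0^{1/\eta}\big\|e^{isH(A)}-e^{isH(A')}\big\|_F^2\,ds .
\]

\begin{lem}\label{lem:distance}
\begin{enumerate}
\item[(a)] $\fd_\eta(A,A')\le C\|A-A'\|_F/(\eta\sqrt N)$.
\item[(b)] If the singular value distributions of $A$ and $A'$ converge to $\rho$ in probability, then $d_m(A,A')^2\le C\fd_\eta(A,A')^2+Cm\eta+o(1)$.
\item[(c)] Under Assumption~\ref{as:iid}, the singular value distribution of $W$ converges to $\rho$ in probability, and $\fd_\eta(W,R)=o(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $(\lambda_k,y_k)$ and $(\lambda'_l,y'_l)$ be orthonormal eigenpairs of $H(A)$ and $H(A')$, and put $\mu=N^{-1}\sum_{k,l}\langle y_k,y_l'\rangle^2\delta_{(\lambda_k,\lambda_l')}$. For every function $q$,
\[
N^{-1}\|q(H(A))-q(H(A'))\|_F^2=\int|q(x)-q(y)|^2\,d\mu .
\]
Hence $\fd_\eta^2$ is comparable, up to absolute constants, to $\int\min\{1,(x-y)^2/\eta^2\}\,d\mu$. Taking $q(x)=x$ gives (a).

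The vectors $x_\alpha/\sqrt2$ are eigenvectors of $H(A)$ with eigenvalues $\sigma_\alpha$. So $d_m^2$ is a constant times the overlap mass of the pairs whose first index lies in a block that does not contain the second. Since $\rho$ is bounded, at most $(Cm\eta+o(1))N$ indices have $\sigma_\alpha$ within $2\eta$ of a limiting block endpoint, or outside the limiting interval of their block. Apart from mass $o(1)$, the other pairs have $|x-y|\ge\eta$. This proves (b).

For (c), split $S$ into a matrix of norm $o(1)$ and one of rank $o(N)$. The resolvents of $H(W)$ and $H(R)$ at any fixed nonreal point then differ by $o(\sqrt N)$ in Frobenius norm. This gives the first claim, and it also gives $\int|(x-i)^{-1}-(y-i)^{-1}|^2d\mu=o(1)$. The marginals of $\mu$ are tight, so the second claim follows.
\end{proof}

\section{Proof of Lemma~\ref{lem:gaussian}}\label{app:gaussian}

By Lemma~\ref{lem:distance}(b), it suffices to prove the following. For every $\lambda\ge1$, one can choose $t$ and $R'$ so that $\limsup_N\E\,\fd_\eta(W,R')^2$ is arbitrarily small, where $\eta=t/\lambda$. Indeed, $m\eta\le\Lambda/\lambda$ for $m\le\Lambda/t$.

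We use parameters $\delta,\tau\in(0,1)$, $\Omega>1$, a large power of two $n$, and a truncation level $L$. They will be chosen in this order. Put $t=\delta/n$.

\medskip\noindent\textbf{Step 1: Truncate the entries.}
Truncate the entries of $\sqrt NR$ at $L$, then center and normalize them. Call the resulting matrix $R^L$ and the entry law $\nu_L$. The new entries converge to the old ones in mean square. By Lemma~\ref{lem:distance}(a),(c), for every fixed $\eta$,
\begin{equation}\label{eq:trunc}
\lim_{L\to\infty}\limsup_N\E\,\fd_\eta(W,R^L)^2=0 .
\end{equation}
By uniform integrability, for a fixed large $L_0$,
\[
\vartheta(\Omega):=\sup_{L\ge L_0}\iint(x-y)^2\one_{|x-y|>\Omega}\,d\nu_L\,d\nu_L\longrightarrow0\qquad(\Omega\to\infty).
\]
The limiting bounds below are uniform in $L\ge L_0$.

\medskip\noindent\textbf{Step 2: Split off a sparse part.}
Let $w(x)=1/(1+x^2)$ and $\bar w=\int w\,d\nu_L$. Independently for each entry $r$ of $\sqrt NR^L$, draw a label $\ell$ as follows. With probability $1-t_0\bar w$ set $\ell=r$. Otherwise draw $\ell$ independently from $w\nu_L/\bar w$.

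Given $\ell$, the entry $r$ has law $(1-p_\ell)\delta_\ell+p_\ell\nu_L$, where
\[
p_\ell=\frac{t_0w(\ell)}{1-t_0\bar w+t_0w(\ell)} .
\]
Thus $\E[(r-\ell)^2\mid\ell]=p_\ell(1+\ell^2)$ and $\E[r-\ell\mid\ell]=-p_\ell\ell$. The conditional variance of $r$ is therefore $t_0(1+O(t_0))$, with an absolute constant. Choose $t_0=t(1+O(t))$ so that its mean is exactly $t$.

Let $\sqrt NR_0$ have entries $\E[r\mid\ell]$, and write $R^L=R_0+\Delta/\sqrt N$. The entries of $\sqrt NR_0$ and $\Delta$ are bounded, centered and uncorrelated, with variances $1-t$ and $t$.

Let $P_I,P_I'$, $I\in\cI_n$, be the left and right singular projections of $R_0$. Define an orthogonal projection on $\R^{N\times M}$ by
\[
\Pi(E)=\sum_{I\in\cI_n}P_IEP_I' .
\]
Index matrix positions by $e$, and put $\omega=c/n=ct/\delta$. By (K2), uniformly in $e\ne e'$,
\begin{equation}\label{eq:flat}
\Pi_{ee}=\omega+o(1),\qquad \Pi_{ee'}=o(1).
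\end{equation}
Also $\sum_{e'}\Pi_{ee'}^2=\Pi_{ee}$ and $\rank\Pi=(\omega+o(1))NM$.

\medskip\noindent\textbf{Step 3: The projection $\Pi\Delta$ is nearly Gaussian.}
Condition on the labels throughout this step. The $\Delta_e$ are then independent and centered, with variances $t(1+O(t))$. Let $Z$ be an independent standard Gaussian matrix and $Y=\Pi(\Delta+\sqrt{\tau t}\,Z)$. Write $\MI$ for mutual information. Computing differential entropies on the range of $\Pi$ gives
\begin{equation}\label{eq:KLY}
\KL\big(Y\,\|\,\mathcal N(0,(1+\tau)t\Pi)\big)\le\frac{\rank\Pi}2\Big(\log(1+1/\tau)+Ct\Big)-\MI(\Delta;Y).
\end{equation}
We bound the mutual information from below, one entry at a time.

Attach independent uniform marks $q_e\in[0,1]$ to the positions. For fixed marks, apply the chain rule in decreasing order of the marks. In the term for $e$, keep only the coordinate $Y_e$, and subtract the contribution of the entries already revealed. This gives
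\[
\MI(\Delta;Y)\ge\sum_e\MI(\Delta_e;\Pi_{ee}\Delta_e+\xi_e),\qquad
\xi_e=\sum_{e':\,q_{e'}<q_e}\Pi_{ee'}\Delta_{e'}+\sqrt{\tau t}\,(\Pi Z)_e .
\]
The noise $\xi_e$ is independent of $\Delta_e$. Put $s_e=\Pi_{ee}^2/\operatorname{Var}\xi_e$. Then $s_e\le\Pi_{ee}/(\tau t)\le2/(\tau\delta)$ for large $N$.

Given $q_e$, the average of $\operatorname{Var}\xi_e$ over the other marks is at most $(1+Ct)(q_e+\tau)t\Pi_{ee}$. By Jensen's inequality, the average of $s_e$ over all the marks is at least
\begin{equation}\label{eq:snr}
\frac{\Pi_{ee}}{(1+Ct)t}\int_0^1\frac{dq}{q+\tau}=\frac{\Pi_{ee}\log(1+1/\tau)}{(1+Ct)t}.
\end{equation}

By \eqref{eq:flat} and the Lindeberg central limit theorem, $\xi_e$ is asymptotically Gaussian, uniformly in $e$ and in the marks. Mutual information is lower semicontinuous under weak convergence. For Gaussian noise it is continuous in the signal strength and in the law of a bounded input. Passing to subsequences, we obtain, uniformly,
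\[
\MI(\Delta_e;\Pi_{ee}\Delta_e+\xi_e)\ge\MI(\zeta_e;\sqrt{s_e}\,\zeta_e+g)-o(1).
\]
Here $\zeta_e=r_e-\ell_e$, which differs from $\Delta_e$ by a constant and is nonzero with probability at most $2t$.

For any square integrable $\zeta$ with $\PP(\zeta\ne0)\le2t$, and any $s>0$,
\begin{equation}\label{eq:channel}
\MI(\zeta;\sqrt s\,\zeta+g)=\frac s2\E\zeta^2-\KL(\sqrt s\,\zeta+g\,\|\,g)\ge\frac s2\E[\zeta^2\one_{|\zeta|\le\Omega}]-4t^2e^{s\Omega^2}.
\end{equation}
To see the inequality, use convexity of $\KL$ to split according to whether $|\zeta|>\Omega$. That event contributes at most $\frac s2\E[\zeta^2\one_{|\zeta|>\Omega}]$. On its complement, bound $\KL$ by the chi-square divergence $\E e^{s\zeta'\zeta''}-1$, where $\zeta',\zeta''$ are independent copies conditioned on $|\zeta|\le\Omega$. Both copies are nonzero with probability at most $4t^2$.

By the law of large numbers for the labels, the average over $e$ of $\E[\zeta_e^2\one_{|\zeta_e|\le\Omega}\mid\ell_e]$ is at least $t(1-Ct-C\vartheta(\Omega))-o(1)$. Combining \eqref{eq:flat}--\eqref{eq:channel}, the left side of \eqref{eq:KLY} is at most $(\kappa+o(1))\rank\Pi$, where
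\[
\kappa=C\big(t+\vartheta(\Omega)\big)\log(1+1/\tau)+Ct\exp\big(2\Omega^2/(\tau\delta)\big).
\]
Now apply Talagrand's inequality and remove the added noise. Given the labels, we can couple $\Delta$ with a standard Gaussian matrix $Z'$ so that
\[
\E\|\Pi\Delta-\sqrt t\,\Pi Z'\|_F^2\le Ct\big(\tau+\kappa+o(1)\big)\rank\Pi .
\]

Let $Z''$ be a further independent standard Gaussian matrix, let $\Pi^\perp=\mathrm{Id}-\Pi$, and define
\[
R'=R_0+\sqrt{t/N}\,(\Pi Z'+\Pi^\perp Z''),\qquad R''=R_0+\frac{\Pi\Delta+\sqrt t\,\Pi^\perp Z''}{\sqrt N}.
\]
Given the labels, $\Pi Z'+\Pi^\perp Z''$ is a standard Gaussian matrix, so $R'$ has the required form. Since $\rank\Pi\le CN^2t/\delta$, Lemma~\ref{lem:distance}(a) gives
\begin{equation}\label{eq:inband}
\limsup_N\E\,\fd_\eta(R',R'')^2\le C\lambda^2(\tau+\kappa)/\delta .
\end{equation}

\noindent\textbf{Step 4: The complementary part has little effect.}
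We claim that
\begin{equation}\label{eq:offband}
\limsup_N\E\,\fd_\eta(R^L,R'')^2\le C\lambda\sqrt\delta .
\end{equation}
By (K3) and dominated convergence, we may assume in this step that $R_0$ and $\Delta$ are independent Gaussian matrices. Then $R''$ is obtained from $A:=R_0+\Delta/\sqrt N$ by resampling $\Pi^\perp\Delta$.

Let $u_\alpha,v_\alpha,\sigma_\alpha$ be the singular triples of $A$. Complete the $u_\alpha$ to a basis of $\R^N$, with $\sigma_\alpha=0$ for $\alpha>M$. Put $k(x)=\min\{\eta^{-2},x^{-2}\}$. In an eigenbasis, the derivative of $e^{isH}$ multiplies entries by the divided differences of $e^{isx}$. For $s\le1/\eta$, their squared moduli are at most $4k(x-y)$. The Poincar\'e inequality therefore gives
\begin{equation}\label{eq:poincare}
\E\,\fd_\eta(A,R'')^2\le\frac{Ct}{N^2}\,\E\sum_{\alpha\le N,\ \beta\le M}k(\sigma_\alpha-\sigma_\beta)\,\|\Pi^\perp(u_\alpha v_\beta^T)\|_F^2 .
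\end{equation}
Because $\rho$ is bounded,
\begin{equation}\label{eq:rowsum}
\sup_x\sum_{\beta\le M}k(x-\sigma_\beta)\le N\big(C/\eta+o(1)\big).
\end{equation}

We first use these two bounds with $\Pi=0$ and with another scale $\eta_1$. They show that two normalized Gaussian matrices whose corresponding entries have correlation at least $1-t$ satisfy $\E\,\fd_{\eta_1}^2\le Ct/\eta_1+o(1)$. This applies to $A$ and $R_0/\sqrt{1-t}$. Lemma~\ref{lem:distance}(b) with $\eta_1=\sqrt{t/n}$ then yields
\[
\E\,d_n(A,R_0)^2\le C\sqrt\delta+o(1).
\]
For $\alpha\in I\in\cI_n$ put $\epsilon_\alpha=|(1-P_I)u_\alpha|^2+|(1-P_I')v_\alpha|^2$. Then $\sum_\alpha\epsilon_\alpha\le Nd_n(A,R_0)^2$. We split the sum in \eqref{eq:poincare} into three parts.
\begin{itemize}
\item If $\alpha,\beta$ lie in the same block, then $\|\Pi^\perp(u_\alpha v_\beta^T)\|_F^2\le2(\epsilon_\alpha+\epsilon_\beta)$. By \eqref{eq:rowsum}, these pairs contribute at most $C\lambda\sqrt\delta+o(1)$.
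\item Consider $\alpha,\beta\le M$ in different blocks, and put $y=\sqrt{\eta/n}$. At most $(Cny+o(1))N$ indices have $\sigma_\alpha$ within $y$ of a block endpoint, and for them we use \eqref{eq:rowsum}. For every other $\alpha$, the sum over $\beta$ in other blocks is at most $N(C/y+o(1))$. The contribution is at most $Ct(ny/\eta+1/y)+o(1)\le C\sqrt{\lambda\delta}+o(1)$.
\item The indices $\alpha>M$ contribute at most $Ct+o(1)$. Indeed, if $c<1$ then $\rho$ is supported away from zero, and if $c=1$ there are $o(N)$ such indices.
\end{itemize}
This proves \eqref{eq:offband}.

\medskip\noindent\textbf{Step 5: Choose the parameters.}
Choose $\delta$ to make \eqref{eq:offband} small, and then $\tau$ to make $\lambda^2\tau/\delta$ small. Next take $\Omega$ large and then $n$ large, so that $\lambda^2\kappa/\delta$ is small. This fixes $t$ and $\eta$, and makes \eqref{eq:inband} small. Finally choose $L$ by \eqref{eq:trunc}. The triangle inequality for $\fd_\eta$ completes the proof. \qed

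\section{Proof of Lemma~\ref{lem:rotation}}\label{app:rotation}

If $m_2\ge m$, then $\cG_{m_2}\subset\cG_m$. The function $\Psi=\Phi-\Phi_{m_2}$ is then $2N^{-1/2}$-Lipschitz and satisfies $\Psi_m=0$. Hence $e_N(m_2)\le2e_N(m)$. It therefore suffices, for each $\varepsilon\in(0,1)$, to find $m$ with $e_N(m)\le C\varepsilon+o(1)$. This $m$ may depend on $N$ as long as it stays bounded. Note also that $|\Phi-\Phi_m|\le C$.

\medskip\noindent\textbf{Step 1: The entropy cost of a rotation.}
Let a random matrix $A=U\Sigma V^T$ have a positive $C^1$ density $p$, and let $P$ be the law of $(X,\Sigma)$. Let $\mathcal J\subset\cI_m$ be a family of blocks that depends only on $\Sigma$. Let $\bar P$ be the law of $(XB,\Sigma)$, where $B$ is Haar on the blocks in $\mathcal J$ and is the identity on the others.

Lebesgue measure is invariant under left and right rotations. So $P$ has density $p(U\Sigma V^T)$ with respect to the product of the uniform measure on frames and a measure on $\Sigma$. This product is invariant under $X\mapsto XB$, and the density of $\bar P$ is the average over $B$ of that of $P$.

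The derivative of $B\mapsto UB\Sigma B^TV^T$ at the identity, in an antisymmetric direction $E$, is $U(E\Sigma-\Sigma E)V^T$. Apply (K4) on each orbit and integrate. This gives
\begin{equation}\label{eq:cost}
\KL(P\,\|\,\bar P)\le\frac{Cm}N\,\E\sum_{I\in\mathcal J}\sum_{\alpha,\beta\in I}(\sigma_\alpha-\sigma_\beta)^2\big(u_\alpha^T\nabla\log p(A)\,v_\beta\big)^2 .
\end{equation}

\noindent\textbf{Step 2: The case of Assumption~\ref{as:fisher}.}
Take $A=W$ and $L=\varepsilon^{-4}$. Let $\mathcal J$ consist of the blocks whose singular values span an interval of length at most $L/m$. Denote the left side of \eqref{eq:cost} by $\KL_m$.

For every $x\ge0$, the sum of $m^2x^2\one_{x\le L/m}$ over powers of two $m$ is at most $2L^2$. So, for any fixed finite set of such $m$ and large $N$,
\[
\sum_m m\KL_m\le\frac{CL^2}N\,\E\|\nabla\log p(W)\|_F^2\le CL^2N^2 .
\]
Among $\lceil L^2\varepsilon^{-3}\rceil$ consecutive powers of two exceeding $\varepsilon^{-2}$, one therefore satisfies $m\KL_m\le C\varepsilon^3N^2$. For this $m$, (K4) and \eqref{eq:entropy} show that $\Phi(X)$ is within $\varepsilon$ of its average over rotations of the blocks in $\mathcal J$, except with probability $C\varepsilon+o(1)$.

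At most $\|W\|_F^2/L$ singular values exceed $\sqrt L$. At most $m/\sqrt L$ blocks outside $\mathcal J$ have all their singular values in $[0,\sqrt L]$. So the expected number of indices not covered by $\mathcal J$ is at most $CN(L^{-1/2}+1/m)\le C\varepsilon^2N$. Rotating those columns as well changes $\Phi$ by at most $C\varepsilon$ in expectation. Hence $e_N(m)\le C\varepsilon+o(1)$.

\medskip\noindent\textbf{Step 3: The entropy cost for the matrix $R'$.}
Let $R'$ be as in Lemma~\ref{lem:gaussian}, and take $A=R'$ and $\mathcal J=\cI_m$. A rescaled entry $r'=r_0+\sqrt t\,g$ has a smooth positive density $p_1$. Its score $\psi=-p_1'/p_1$ satisfies $\psi(r')=\E[g\mid r']/\sqrt t$. Thus $\psi(r')$ is centered and sub-Gaussian, $\E\psi(r')^2\le1/t$, and $\E[r'\psi(r')]=1$.

Let $\Xi$ have entries $(\psi(r')-r')/\sqrt N$. They are uncorrelated with those of $R'$, they have variance at most $1/(tN)$, and
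\[
\nabla\log p(R')=-N(R'+\Xi).
\]
The term $R'$ contributes nothing to \eqref{eq:cost}, since $U^TR'V$ is diagonal. By (K3), the limit of $N^{-1}\|U_I^T\Xi V_I\|_F^2$ can be computed with $\Xi$ Gaussian and independent of $R'$. It is at most $1/(tm^2)$.

By (K1) and the MP law, the interval spanned by the singular values in $I$ converges to an interval $\Theta_I$ of $\rho$-mass $1/m$. By the Cauchy--Schwarz inequality,
\[
\sum_I|\Theta_I|^2\le\frac1m\int\frac{d\sigma}{\rho(\sigma)}\le\frac Cm .
\]
The moment bounds in (K1) allow us to pass to expectations. Therefore
\begin{equation}\label{eq:cost2}
\KL(P\,\|\,\bar P)\le\big(C+o(1)\big)\frac{N^2}{tm^2}.
\end{equation}

\noindent\textbf{Step 4: The case of Assumption~\ref{as:iid}.}
Let $q$ be a power of two that is a sufficiently large multiple of $\varepsilon^{-2}\log(3/\varepsilon)$. Apply Lemma~\ref{lem:gaussian} with error $\varepsilon^2$ and $\Lambda=2q\varepsilon^{-3}$. Choose $m$ with $\varepsilon^{-3}\le tm\le2\varepsilon^{-3}$, and put $m'=qm\le\Lambda/t$.

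The group $\cG_{m'}$ lies in the unit ball, for the operator norm, of a space of dimension at most $2N^2/m'$. So it has an $\varepsilon$-net $\mathcal O\subset\cG_{m'}$ with $\log|\mathcal O|\le2N^2\log(3/\varepsilon)/m'$.

Let $\Psi=\Phi-\Phi_m$, let $X'$ be the frame of $R'$, and consider the event
\[
\mathcal E=\Big\{\max_{O\in\mathcal O}|\Psi(X'O)|>\varepsilon\Big\}.
\]
For fixed $X'$ and $O$, the variable $\Psi(X'BO)$ has mean zero, because $BO$ is Haar on $\cG_m$. By (K4), a union bound and the choice of $q$, for large $N$,
\[
\bar P(\mathcal E)\le\exp\big(-c_0\varepsilon^2N^2/(2m)\big).
\]
Now \eqref{eq:entropy} and \eqref{eq:cost2} give $P(\mathcal E)\le C/(\varepsilon^2tm)+o(1)\le C\varepsilon+o(1)$. Outside $\mathcal E$, the Lipschitz bound gives $|\Psi(X'O)|\le C\varepsilon$ for \emph{every} $O\in\cG_{m'}$.

It remains to pass to the frame $X$ of $W$. For each $I\in\cI_{m'}$, aligning principal vectors gives an orthogonal matrix $O_I$ with
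\[
\|X_I-X_I'O_I\|_F\le\|X_IX_I^T-X_I'X_I'^T\|_F .
\]
Changing the sign of one column makes $\det O_I=1$, at a bounded cost. So some $O\in\cG_{m'}$ satisfies $\|X-X'O\|_F/\sqrt N\le d_{m'}(W,R')+o(1)$. It follows that $\E|\Psi(X)|\le C\varepsilon+o(1)$, uniformly in $\Phi$. \qed

\section{Proof of Lemma~\ref{lem:lindeberg}}\label{app:lindeberg}

In this appendix, constants may depend on $z$, the bounds on $T_1,T_2$, and all the fixed data of the lemma. They do not depend on $N$ or $X$. In particular $\|K_I\|\le C$. The resolvent identity gives
\begin{equation}\label{eq:stability}
|\fm(A)-\fm(A')|\le\frac CN\min\{\rank(A-A'),\ \|A-A'\|_*\}.
\end{equation}

\noindent\textbf{Step 1: Continuity of the noise covariance.}
Fix $F=F_I$, and let $F_i$ be the function applied to coordinate $i$. Gaussian integration by parts gives $\ba_F(K)_{ii}=\E F_i'(\sqrt{K_{ii}}\,g)$. We use this formula also when $K_{ii}=0$; it is continuous in $K_{ii}$. The Poincar\'e inequality gives $\|\cC_F(K)\|\le C\|K\|$.

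Suppose that $K,\tilde K$ are covariance matrices of bounded norm, and that $\max_l|K_{il}-\tilde K_{il}|\to0$ uniformly over all but $o(N)$ rows $i$. We claim that
\begin{equation}\label{eq:cov}
\|\cC_F(K)-\cC_F(\tilde K)\|_F^2=o(N).
\end{equation}
By Gaussian interpolation, $\cC_F(K)_{il}=K_{il}\,\Upsilon(K_{ii},K_{ll},K_{il})$, where
\[
\Upsilon(v,v',k)=\int_0^1\operatorname{Cov}\big(F_i'(\zeta_u),F_l'(\zeta_u')\big)\,du
\]
and $(\zeta_u,\zeta_u')$ is a centered Gaussian pair with variances $v,v'$ and covariance $uk$. There are at most four such functions $\Upsilon$. Each is bounded and continuous, and vanishes at $k=0$.

Every row of $K$ and $\tilde K$ has bounded Euclidean norm. So the exceptional rows and the corresponding columns contribute $o(N)$ to \eqref{eq:cov}. Among the other entries, at most $CN/\varepsilon^2$ have $|K_{il}|>\varepsilon$, and each of these contributes $o(1)$. The rest contribute at most $CN\sup_{|k|\le2\varepsilon}\Upsilon^2$, the supremum being over bounded $v,v'$. Letting $\varepsilon\to0$ proves \eqref{eq:cov}.

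\medskip\noindent\textbf{Step 2: Replace one column at a time.}
Let $w_\alpha$ be the columns of $B$. Let $\Gamma$ have columns $\gamma_\alpha$, independent of $B$. By Step 1, $\|\Gamma\|\le C$ with probability tending to one. We drop the block subscript from $s,h,F$ and $\ba=\ba_F(K_I)$. Define
\[
A_j=\sum_{\alpha\le j}s[D^{-1}F(DXw_\alpha)]+\sum_{\alpha>j}s[(\ba X+\Gamma)w_\alpha]-\sum_\alpha h[Xw_\alpha].
\]
For a fixed matrix $Y$, a sum of terms $[Yw_\alpha]$ depends on the $w_\alpha$ only through $\sum w_\alpha w_\alpha^T$. Hence $A_0=A^G(X)$ and $A_M=A(XB)$. For the same reason, $A_{j-1}$ is measurable with respect to $\mathcal F=\sigma(\Gamma,w_1,\dots,w_{j-1})$.

Write $w=w_j$, and let $\gamma$ be a fresh copy of $\gamma_j$. We compare
\begin{align*}
A_j&=A_{j-1}-s[(\ba X+\Gamma)w]+s[D^{-1}F(DXw)],\\
A_j'&=A_{j-1}-s[(\ba X+\Gamma)w]+s[\ba Xw+\gamma].
\end{align*}
Given $B$, the vectors $\Gamma w_\alpha$ are independent and have the laws of the $\gamma_\alpha$. So $A_j'$ has the same law as $A_{j-1}$.

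By \eqref{eq:stability}, $N|\fm(A_j)-\fm(A_j')|\le C$. The last $\varepsilon|I|$ indices of the blocks thus contribute at most $C\varepsilon$ to the telescoping sum. It remains to prove that
\begin{equation}\label{eq:onestep}
N\big(\fm(A_j)-\fm(A_j')\big)\longrightarrow0\quad\text{in probability,}
\end{equation}
uniformly in $X$ and in the other indices $j$.

\medskip\noindent\textbf{Step 3: Quadratic forms in the new column.}
Given $\mathcal F$, the vector $w$ is uniform on the unit sphere of a subspace of $\R^I$ of dimension $d\ge\varepsilon|I|$. The projection $P$ onto that subspace is itself uniformly distributed. Put $K'=DXPX^TD/d$. Then $\|K'\|\le C$. Concentration on the sphere and a union bound over pairs of rows give $\max_{i,l}|K'_{il}-(K_I)_{il}|=o(1)$.

Represent $w=\tilde w/|\tilde w|$ with $\tilde w\sim\mathcal N(0,P/d)$. Then $\zeta=DX\tilde w$ has law $\mathcal N(0,K')$. Set
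\[
\xi=D^{-1}\big(F(\zeta)-\ba_F(K')\zeta\big).
\]
Since $|\tilde w|=1+o(1)$ and $\|\ba_F(K')-\ba\|=o(1)$,
\begin{equation}\label{eq:split}
\big|D^{-1}F(DXw)-\ba Xw-\xi\big|=o(1).
\end{equation}
Given $\mathcal F$, we have $\E\,\xi\xi^T=D^{-1}\cC_F(K')D^{-1}$, and Gaussian integration by parts gives $\E\,\xi\tilde w^T=0$. Both $\xi$ and $\tilde w$ are $CN^{-1/2}$-Lipschitz functions of a standard Gaussian vector, and $|\xi|\le C|\tilde w|$. By the Poincar\'e inequality, any bilinear form of bounded norm in these vectors has variance $O(1/N)$.

Together with \eqref{eq:cov}, this shows that for $\mathcal F$-measurable matrices $Q_1,Q_2$ of bounded norm,
\begin{equation}\label{eq:forms}
\xi^TQ_1w=o(1),\qquad \xi^TQ_2\xi=\tr\big(Q_2D^{-1}\cC_F(K_I)D^{-1}\big)+o(1).
\end{equation}
The same two relations hold with $\gamma$ in place of $\xi$.

\medskip\noindent\textbf{Step 4: A finite-rank resolvent formula.}
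We can write $H(T_1A_jT_2)=H(T_1A_{j-1}T_2)+ZEZ^T$. Here $E$ is a fixed symmetric $4\times4$ matrix with entries in $\{0,\pm s\}$. The columns of $Z$ are $(T_1y';0)$ and $(0;T_2^Ty'')$, for $y=(\ba X+\Gamma)w$ and for $y=D^{-1}F(DXw)$.

Let $Q$ and $\tilde Q$ be the resolvents at $z$ before and after this perturbation. Then
\[
\tr\tilde Q-\tr Q=-\tr\big((I+EZ^TQZ)^{-1}EZ^TQ^2Z\big),\qquad (I+EZ^TQZ)^{-1}=I-EZ^T\tilde QZ .
\]
The same formulas hold for $A_j'$, with the same $Q$ and $E$ and with a matrix $Z'$. With probability tending to one, $\|Z\|,\|Z'\|\le C$. By the second formula, both inverses are then bounded.

By \eqref{eq:split} and \eqref{eq:forms}, $Z^TQ^kZ-Z'^TQ^kZ'=o(1)$ for $k=1,2$, since the terms that involve only $w$ are the same in both. This proves \eqref{eq:onestep}. \qed

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:general} and of Corollary~\ref{cor:constant}}\label{app:main}

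\subsection{Proof of the two theorems}

The functions $(x-z)^{-1}$, $z\notin\R$, span a dense subspace of the continuous functions vanishing at infinity. So it suffices to prove both theorems with $\cS(A)$ replaced by $\fm(A-W_h)$, where $W_h=Uh(\Sigma)V^T$.

\medskip\noindent\textbf{Step 1: Smooth and blockwise constant pruning rules.}
Fix a large $\sigma_*$ and a small $\varepsilon>0$. Under either assumption,
\[
\epsilon_*:=\limsup_N N^{-1}\E\#\{\alpha:\sigma_\alpha>\sigma_*\}\longrightarrow0\qquad(\sigma_*\to\infty).
\]
Constants $C_*$ below may depend on $\sigma_*$. Neither $C$ nor $C_*$ depends on $\varepsilon$ or $m$.

Choose $\varepsilon'\le\varepsilon$ so that $\theta_1,\theta_2,h$ vary by at most $\varepsilon$ over distances $2\varepsilon'$ in $[0,\sigma_*]$. Choose a power of two $m_0\ge(1+\sigma_*)/(\varepsilon\varepsilon')$. Call a block of $\cI_{m_0}$ \emph{regular} if its singular values lie in a subinterval of $[0,\sigma_*]$ of length $\varepsilon'$. The other blocks contain at most $\#\{\alpha:\sigma_\alpha>\sigma_*\}+C\varepsilon N$ indices.

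To a regular block assign a point $s_I\in\varepsilon'\mathbb Z\cap[0,\sigma_*]$ within $2\varepsilon'$ of its singular values, and put $h_I=h(s_I)$. Mollify $\chi_k$ with an even kernel, and multiply it by a smooth even cutoff that rises from $0$ to $1$ on $[\theta_k(s_I),\theta_k(s_I)+\varepsilon]$. This gives an odd $C^1$ function $f_k^0$ with bounded derivative and $|f_k^0(x)|\le C|x|$. If the kernel is narrow enough, there is a Lipschitz function $\beta_k$, depending only on $s_I$ and $\varepsilon$, such that for all $\alpha\in I$
\[
|f_k(\sigma_\alpha,x)-f_k^0(x)|\le\beta_k(x)\le\varepsilon+C|x|\,\one_{||x|-\theta_k(s_I)|\le3\varepsilon}.
\]
The density of $\sqrt v\,g$ at $x$ is at most $1/|x|$ for every $v>0$. Hence
\begin{equation}\label{eq:bump}
\sup_{v\ge0}\E\,\beta_k(\sqrt v\,g)^2\le C_*\varepsilon .
\end{equation}

Let $F_I$ and $\beta_I$ be the coordinatewise maps formed from $(f_1^0,f_2^0)$ and $(\beta_1,\beta_2)$. On the other blocks set $s_I,h_I,F_I,\beta_I$ to zero. For $m\ge m_0$, each block of $\cI_m$ inherits these data, which define $A(X)$ and $A^G(X)$ as in Lemma~\ref{lem:lindeberg}.

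The data are random, but they range over a finite set that depends on neither $N$ nor $m$. We may therefore apply Lemmas~\ref{lem:rotation} and~\ref{lem:lindeberg} to each possible value and add the errors.

\medskip\noindent\textbf{Step 2: The approximation errors.}
The function
\[
\Phi(X)=\Big(\frac1N\sum_I\sum_{\alpha\in I}|D^{-1}\beta_I(Dx_\alpha)|^2\Big)^{1/2}
\]
is $O(N^{-1/2})$-Lipschitz, with a constant independent of $m$. For fixed $m$, every entry of $DXB$ is asymptotically Gaussian with bounded variance, uniformly in $X$. So \eqref{eq:bump} gives $\Phi_m\le C_*\sqrt\varepsilon+o(1)$. Lemma~\ref{lem:rotation} then gives $\limsup_N\E\Phi(X)\le C_*\sqrt\varepsilon$.

All the pruned columns have bounded norm. In \eqref{eq:stability}, use the nuclear norm bound for the regular blocks and the rank bound for the others. This gives
\begin{equation}\label{eq:approx1}
\limsup_N\E\big|\fm(\widehat W-W_h)-\fm(A(X))\big|\le C\epsilon_*+C_*\sqrt\varepsilon .
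\end{equation}

Next consider the Gaussian model. Let $I\in\cI_m$ lie in a regular block, let $\alpha\in I$, and let $\zeta\sim\mathcal N(0,K_I)$. Write $F_\alpha(\zeta)=\ba\zeta+\xi$ and $F_I(\zeta)=\ba^0\zeta+\xi^0$, with $\ba=\ba_{F_\alpha}(K_I)$ and $\ba^0=\ba_{F_I}(K_I)$. These decompositions are orthogonal in each coordinate. By \eqref{eq:bump},
\[
(\ba_{ii}-\ba^0_{ii})^2(K_I)_{ii}+\E(\xi_i-\xi_i^0)^2\le C_*\varepsilon .
\]
Since $\sum_{\alpha\in I}X_{i\alpha}^2=|I|(K_I)_{ii}/D_{ii}^2$, the linear parts of the columns differ by at most $C_*\varepsilon N$ in total squared norm. Couple the two noise vectors as a Gaussian pair with the same joint covariance as $(D^{-1}\xi,D^{-1}\xi^0)$. They then obey the same bound in expectation. Under this coupling,
\begin{equation}\label{eq:approx2}
\limsup_N\E\big|\fm(W_m^G-W_h)-\fm(A^G(X))\big|\le C\epsilon_*+C_*\sqrt\varepsilon .
\end{equation}

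\noindent\textbf{Step 3: Proof of Theorem~\ref{thm:general}.}
By \eqref{eq:stability}, the real and imaginary parts of $X\mapsto\fm(A(X))$ are $O(N^{-1/2})$-Lipschitz, with a constant independent of $m$. By Lemma~\ref{lem:rotation}, we may replace $\fm(A(X))$ by $\E_B\fm(A(XB))$, with a mean error that vanishes as $N\to\infty$ and then $m\to\infty$.

By Lemma~\ref{lem:lindeberg}, this average is within $o(1)$ of the mean of $\fm(A^G(X))$ over the $\gamma_\alpha$. Each $\gamma_\alpha$ affects a single term of rank one. By \eqref{eq:stability} and the Efron--Stein inequality, the conditional variance of $\fm(A^G(X))$ is $O(1/N)$. Therefore
\begin{equation}\label{eq:core}
\lim_{m\to\infty}\limsup_N\E\big|\fm(A(X))-\fm(A^G(X))\big|=0 .
\end{equation}
Combine \eqref{eq:approx1}--\eqref{eq:core}, let $\varepsilon\to0$, and then let $\sigma_*\to\infty$.

\medskip\noindent\textbf{Step 4: Proof of Theorem~\ref{thm:main}.}
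Suppose Assumption~\ref{as:iid} holds, and fix $m$. By \eqref{eq:trunc} and Lemma~\ref{lem:distance}(b), $\limsup_N\E\,d_m(W,R^L)^2\to0$ as $L\to\infty$. The local covariances of $R^L$ satisfy (K2). So all but $o(N)$ rows of each local covariance $K_I$ of $W$ are entrywise within $o(1)$ of the rows of the identity.

Let $A^{\mathrm{Id}}(X)$ be $A^G(X)$ with each $K_I$ replaced by the identity. The rows of $X$ have norm at most one, so
\[
\big\|(\ba_{F_I}(K_I)-\ba_{F_I}(\mathrm{Id}))X_I\big\|_F^2=o(N).
\]
For positive semidefinite matrices, the Powers--St\o rmer inequality states that $\|\cC^{1/2}-\tilde\cC^{1/2}\|_F^2\le\|\cC-\tilde\cC\|_*$. For $\cC=\cC_{F_I}(K_I)$ and $\tilde\cC=\cC_{F_I}(\mathrm{Id})$, the right side is $o(N)$ by \eqref{eq:cov}. So the noise vectors of the two models can be coupled within $o(1)$ in mean square. By \eqref{eq:stability}, $\fm(A^G(X))-\fm(A^{\mathrm{Id}}(X))=o(1)$.

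Finally, the proof of \eqref{eq:approx2} applies to the pair $W^G-W_h$ and $A^{\mathrm{Id}}(X)$. In that case $(\ba_{ii}-\ba_{ii}^0)^2\le C_*\varepsilon$ holds directly. Together with \eqref{eq:approx1} and \eqref{eq:core}, this proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:constant}}

By Theorem~\ref{thm:main}, it suffices to treat $W^G=aZ_1\Sigma Z_2^T$, where
\[
Z_1=\sqrt a\,U+\sqrt{1-a}\,G_1,\qquad Z_2=\sqrt a\,V+\sqrt{1-a}\,G_2 .
\]
A change of rank $o(N)$ makes $\|\Sigma\|\le3$. By rotation invariance of $G_1$ and $G_2$, we may take $U=(I_M;0)$ and $V=I_M$.

The matrices $Z_1^TZ_1$ and $Z_2^TZ_2$ are independent of each other and of $\Sigma$, and their laws are invariant under orthogonal conjugation. Independent matrices of this kind, with bounded norms and limiting spectral distributions, are asymptotically free from each other and from $\Sigma$ \cite{CSn}. This gives the first claim.

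Expanding $Z^TZ$ shows that $\pi_y$ has mean $1$ and variance $2a(1-a)y+(1-a)^2y=y(1-a^2)$. Variances of laws with mean one add under $\boxtimes$. So the second moment of the limit is $1+c+(1+c)(1-a^2)=(1+c)(2-a^2)$.

Given the earlier columns of $Z$, the squared distance from its $k$th column to their span stochastically dominates $(1-a)/n$ times a chi-square variable with $n-k+1$ degrees of freedom. Hence $M^{-1}\log\det Z^TZ$ is bounded below with probability tending to one. Since $\|Z\|$ is bounded, $\pi_y$ has no atom at zero. Now suppose that each of three $M\times M$ factors has at most $\varepsilon M$ singular values below $\delta$. Then their product has at most $3\varepsilon M$ singular values below $\delta^3$. Applying this to $(Z_1^TZ_1)^{1/2}$, $\Sigma$ and $Z_2^T$ completes the second claim.

The matrix $W^G-W$ is a polynomial in independent Gaussian matrices, $\Sigma$ and coordinate projections. By asymptotic freeness, its singular value distribution converges in moments to a compactly supported law. Since $G_1$ and $G_2$ are independent, the cross terms between different columns have mean zero. Thus
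\[
\frac1M\E\big[\|W^G-W\|_F^2\,\big|\,\Sigma\big]=(a^2-2a^2+1)\,\frac1M\sum_\alpha\sigma_\alpha^2\longrightarrow1-a^2,
\]
which is the third claim. \qed

\end{document}
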